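\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ergodicity and Exact Convergence Rate of the\\ Generalized Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The generalized bouncy particle sampler (GBPS) replaces velocity refreshment by random bounces. Wu and Robert proved that its invariant distribution is unique under a geometric assumption, and asked whether that assumption can be removed. We remove it in every dimension $d\ge2$, for all positive $C^2$ densities and for all positive $C^1$ densities with integrable gradient. In the first case we also find the limit of the total variation distance to equilibrium from every state with nonzero velocity. Under a mild tail condition, this distance is asymptotic to $c_\pi t^{-d}$, where $c_\pi$ is explicit and does not depend on the initial state.
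\end{abstract}

\section{Introduction}
Markov chain Monte Carlo estimates expectations under a target density $\pi$ from one trajectory of a Markov process. For this to work, the process must preserve the target and forget its starting point. The second property is delicate for samplers built on piecewise deterministic Markov processes (PDMP) \cite{davis}, such as the bouncy particle sampler (BPS) \cite{peters,bvd} and the zig-zag sampler \cite{bfr}. For instance, BPS is reducible on an isotropic Gaussian target unless its velocity is refreshed. The generalized bouncy particle sampler (GBPS) of Wu and Robert \cite{wr} and the forward event-chain methods of \cite{mds} randomize the bounces instead. Theorem 2 of \cite{wr} states that GBPS has a unique invariant distribution under a geometric assumption on $\pi$. The case without this assumption is left open there.

Later work has concentrated on positive refreshment rates. This includes geometric ergodicity of BPS \cite{dbd,dgm} and exponential convergence in $L^2$ or in entropy \cite{adnr,lw,eberle,ll}; in particular, \cite{eberle} allows random bounces but needs refreshment. Without refreshment, ergodicity of the zig-zag process is proved in \cite{brz}, and a scaling limit of the stationary forward event chain on Gaussian targets in \cite{sk}. To our knowledge, the question of \cite{wr} has remained open and no convergence rate is known for GBPS.

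In this article we answer the question and determine the exact rate. The main difficulty is that a bounce preserves the size of the velocity component along the gradient. All speeds are therefore determined by the initial state and the event locations, and can be forgotten only through the geometry of $\pi$. The rate $t^{-d}$ comes from slow particles, a mechanism familiar from collisionless gases in a bounded vessel \cite{klt,bf}. The way we extract the leading term is in the spirit of the renewal expansions of \cite{sarig,gouezel}.

Section 2 recalls the PDMP framework. Section 3 defines GBPS and states the results, Section 4 gives three examples, and Section 5 concludes. The theorems are proved in the Appendix.

\section{Piecewise Deterministic Markov Process}
Throughout, $d\ge2$ and $\pi=e^{-U}$ is a probability density on $\R^d$ with $U\in C^1(\R^d)$. Let $\psi_d$ be the standard normal density on $\R^d$, and set
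\[
\cZ=\R^d\times(\R^d\setminus\{0\}),\qquad \mu(dx,dv)=\pi(x)\psi_d(v)\,dx\,dv .
\]
A PDMP $z_t=(x_t,v_t)$ is specified by a flow, an event rate and a transition kernel. It is defined up to the limit $T_\infty$ of its event times $T_1<T_2<\cdots$, and it is non-explosive if $T_\infty=\infty$ almost surely. We write $P_t(z,B)=\PP_z(z_t\in B,\ t<T_\infty)$. A probability $\rho$ is invariant if $\rho P_t=\rho$ for all $t$. The total variation norm is $\|\eta\|=\sup_B|\eta(B)|$.

\subsection{Bouncy Particle Sampler}
Put $g=\nabla U$, $\cR=\{g\ne0\}$, and $\n=g/|g|$ on $\cR$. BPS moves at constant velocity and, at rate $\ip{v}{g(x)}_+$, reflects $v$ in the hyperplane $\n(x)^\perp$. Whatever its speed, it crosses the segment from $x$ to $x'$ without a bounce with probability $e^{-\Lambda(x,x')}$, where
\[
\Lambda(x,x')=\int_0^1\ip{x'-x}{g(x+s(x'-x))}_+\,ds
\]
is the total ascent of $U$ along the segment. We have $\Lambda(x,x')-\Lambda(x',x)=U(x')-U(x)$, an identity also used in \cite{dbd}. Hence
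\[
G(x,x')=\pi(x)e^{-\Lambda(x,x')}
\]
is symmetric and at most $\min\{\pi(x),\pi(x')\}$.

\section{Generalized Bouncy Particle Sampler}
GBPS \cite{wr} is the following PDMP on $\cZ$.
\begin{enumerate}
\item \textbf{Flow}: $\dot x_t=v_t$ and $\dot v_t=0$.
\item \textbf{Event rate}: $\ip{v_t}{g(x_t)}_+$.
\item \textbf{Transition}: $v$ becomes $-\ip{v}{\n(x)}\n(x)+\xi$, where $\xi$ is a fresh standard normal vector in $\n(x)^\perp$.
\end{enumerate}
States with $v=0$ are excluded because they never move. We take $d\ge2$ because for $d=1$ the speed is constant and GBPS is the zig-zag process.

The assumption of \cite{wr} is that for all $x_1,x_2$ and every unit vector $v$, some point $x=x_1+tv$ with $t>0$ satisfies
\begin{equation}\label{vis}
\ip{v}{g(x)}\,\ip{x_2-x}{g(x)}<0 .
\end{equation}
We need only one of the following two regularity conditions.

\medskip\noindent\textbf{Assumption A}: $\int|\nabla\pi(x)|\,dx<\infty$.

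\smallskip\noindent\textbf{Assumption B}: $\nabla U$ is differentiable at Lebesgue-almost every point.

\medskip\noindent Assumption A says that the mean event rate under $\mu$ is finite. Assumption B holds whenever $U$ is $C^2$, or has a locally Lipschitz gradient, or is convex.

\begin{theorem}\label{t1}
Under Assumption A or Assumption B, $\mu$ is the unique invariant distribution of GBPS on $\cZ$.
\end{theorem}

In particular, every stationary GBPS has $(x_t,v_t/|v_t|)\sim\pi\otimes\mathcal U(S_{d-1})$. This is the conclusion of \cite[Theorem 2]{wr}, now without \eqref{vis}. We state the result for the full process because the law of the new direction depends on the incoming speed.

The probability that no event ever occurs from $z=(x,v)$ is
\[
q(z)=\exp\Big(-\int_0^\infty\ip{v}{g(x+sv)}_+\,ds\Big).
\]
This is the only obstruction to convergence.

\begin{theorem}\label{t2}
Under Assumption B, GBPS is non-explosive from every $z\in\cZ$, and
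\[
\lim_{t\to\infty}\|P_t(z,\cdot)-\mu\|=q(z).
\]
For every $x$, $q(x,v)=0$ for almost every $v$. If $U(x)\to\infty$ as $|x|\to\infty$, then $q\equiv0$.
\end{theorem}

For the rate we add a tail condition. It requires no convexity and no nondegeneracy of the critical points.

\medskip\noindent\textbf{Assumption C}: $U\in C^2$, and there are $\beta,\kappa>0$ such that $\ip{x}{\nabla U(x)}\ge|x|^\beta$ and $\|\nabla^2U(x)\|\le|x|^\kappa$ for all large $|x|$.

\begin{theorem}\label{t3}
Under Assumption C, for every $z\in\cZ$,
\[
\lim_{t\to\infty}t^d\,\|P_t(z,\cdot)-\mu\|=c_\pi:=\psi_d(0)\iint G(x,x')\,dx\,dx'\in(0,\infty).
\]
Moreover, uniformly over measurable $f:\R^d\to[-1,1]$,
\[
\EE_zf(x_t)-\pi(f)=\frac{\psi_d(0)}{t^d}\iint\big(\pi(f)-f(x)\big)G(x,x')\,dx\,dx'+o(t^{-d}).
\]
\end{theorem}

Thus GBPS is not geometrically ergodic for any of these targets, not even a Gaussian one.

\subsection{Construction of Estimator}
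Let $f:\R^d\to\R$ be bounded and measurable. Let $\hat I_n$ be either $n^{-1}\int_0^nf(x_t)\,dt$, or $n^{-1}\sum_{i=1}^nf(x_{i\delta})$ with a fixed gap $\delta>0$.

\begin{corollary}\label{cor}
Under Assumption B, $\hat I_n\to\pi(f)$ almost surely from every $z$ with $q(z)=0$. Under Assumption C, from every $z\in\cZ$, $\sqrt n\,(\hat I_n-\pi(f))$ converges in law to a centred normal distribution, possibly degenerate, that does not depend on $z$.
\end{corollary}

\section{Examples}
\noindent\textbf{Example 1}: (isotropic Gaussian distribution) Polar coordinates give $c_\pi=\psi_d(0)\,\mathrm{Vol}(B(0,1))\,\EE\ell^d$, where $\ell$ is the distance travelled before the first event under $\PP_\mu$. For $\pi=\psi_d$ we have $\ell=(s_+^2+2E)^{1/2}-s$, with $s$ standard normal and $E$ an independent standard exponential. The conditional mean of $\ell^2$ is $5$ given $s<0$ and $1$ given $s>0$. So for the planar Gaussian target of \cite{wr}, from every $z\in\cZ$,
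\[
\|P_t(z,\cdot)-\mu\|\sim\frac{3}{2t^2}.
\]

\noindent\textbf{Example 2}: (mixtures and log-concave targets) A finite mixture of nondegenerate Gaussians has $\ip{x}{\nabla U}\ge c|x|^2-C$ and $\|\nabla^2U\|\le C(1+|x|^2)$. A log-concave density has $\ip{x}{\nabla U}\ge U(x)-U(0)\ge c|x|-C$. Theorem \ref{t3} therefore covers all such mixtures, and all positive log-concave $C^2$ densities with polynomially bounded $\nabla^2U$. The latter include every proper logistic regression posterior with a flat prior. All three models simulated in \cite{wr} are thus covered.

\medskip\noindent\textbf{Example 3}: (a thin valley) Let $U(x)=x_2^2(1+x_1^2)^2+\mathrm{const}$ on $\R^2$. The gradient vanishes on the horizontal axis, so \eqref{vis} fails. Theorem \ref{t1} still gives uniqueness. A particle moving along the axis has $q=1$, so the limit in Theorem \ref{t2} need not be zero.

\section{Conclusion}
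Random bounces make GBPS ergodic with no geometric condition on the target. They do not give the exponential convergence that refreshment can give, because a slow particle waits a long time for its next event.

Some questions remain. Theorem \ref{t1} leaves out $C^1$ densities that violate both Assumptions A and B, and we have not proved Theorem \ref{t2} under Assumption A alone. Theorem \ref{t3} is asymptotic: it does not say how large $t$ must be before the leading term dominates.

\section{Appendix}
Set $T_0=0$ and $(X_k,V_k)=z_{T_k}$. We build the process from independent standard exponentials $E_k$ and standard normal vectors $\zeta_k\in\R^{d-1}$. The flight from $X_k$ ends when $\Lambda(X_k,X_{k+1})=E_k$, and
\[
A_k=\ip{V_{k-1}}{\n(X_k)},\qquad V_k=-A_k\n(X_k)+\xi_k .
\]
Here $\xi_k$ is the image of $\zeta_k$ under an isometry onto $\n(X_k)^\perp$ that depends measurably on $X_k$. The \emph{event chain} $Y_k=(X_k,A_k)$ lives on $\cY=\cR\times(0,\infty)$, and $K$ denotes its kernel. Under $\PP_y$, $y\in\cY$, the process starts just after an event with $Y_0=y$. For a measure $\eta$ on $\cY$ or $\cZ$, $\PP_\eta$ is the corresponding mixture.

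For $x\ne x'$, put $r=|x'-x|$ and $\e=(x'-x)/r$. Define
\begin{gather*}
\omega(x,x')=\ip{-\e}{g(x)}_+\ip{\e}{g(x')}_+\,G(x,x')\,r^{1-d},\qquad
\gamma(s)=\psi_d(0)s^{d+1}e^{-s^2/2},\\
w(x,a)=\pi(x)|g(x)|a^2\psi_1(a),\qquad \nu(dx,da)=w(x,a)\,dx\,\frac{da}a .
\end{gather*}
The function $\omega$ is symmetric and continuous off the diagonal. The dilation $D_u$ multiplies $v$ (on $\cZ$) or $a$ (on $\cY$) by $e^u$, and $\eta^\varepsilon=\varepsilon^{-1}\int_0^\varepsilon D_u\eta\,du$. Positive constants $c,C$ may change from line to line.

We use four known results.
\begin{enumerate}
\item[(F1)] If a map into $\R^k$ is differentiable with rank $k$ at each point of a Borel set $\Sigma\subset\R^l$, it sends Lebesgue measure on $\Sigma$ to an absolutely continuous measure. This follows from the decomposition into Lipschitz pieces and the coarea formula \cite[3.1.8, 3.2.3, 3.2.11]{federer}.
\item[(F2)] Suppose a strongly continuous semigroup of Markov operators on $L^1$ has a unique invariant density, which is positive almost everywhere, and that one of its operators at a positive time dominates a nonzero nonnegative integral operator. Then the orbit of every density converges in $L^1$ to the invariant density \cite{pr}.
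\item[(F3)] Let a Markov chain be irreducible with respect to its invariant probability $\eta$. Every set of positive $\eta$-measure contains a small set of positive $\eta$-measure. Suppose also that the chain is Feller and $\eta$ has full support. Then for $\cK$ compact and $\eta(B)>0$, there is $n$ such that the probability of visiting $B$ within $n$ steps is bounded away from zero on $\cK$ \cite[5.2.2, 5.5.5, 6.2.8]{mt}.
\item[(F4)] Consider two independent integer renewal processes with bounded delays and the same aperiodic increment law. If this law has a finite moment of order $p\ge1$, so does their first common renewal time \cite{pitman}, \cite[Chapter II]{lindvall}.
\end{enumerate}

\subsection{The event chain}
Integrating $\pi$ in polar coordinates around any point $x$ shows that
\begin{equation}\label{rays}
U\text{ is unbounded above on almost every ray from }x .
\end{equation}
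Since $\Lambda(x,x')\ge U(x')-U(x)$, the assertions about $q$ in Theorem \ref{t2} follow.

\begin{lemma}\label{l1}
For $y=(x,a)\in\cY$, $\PP_y(T_1<\infty)=1$. The density $p(y;x')$ of $X_1$, and the value $a'$ of $A_1$ when $X_1=x'$, are given by
\begin{equation}\label{kernel}
w(y)p(y;x')=\gamma(s)\omega(x,x'),\qquad a=s|\ip{\e}{\n(x)}|,\quad a'=s|\ip{\e}{\n(x')}| .
\end{equation}
The kernel $K$ is Feller and reversible with respect to $\nu$. For $f\ge0$,
\begin{equation}\label{susp}
\EE_\nu\int_0^{T_1}f(z_t)\,dt=\mu(f).
\end{equation}
\end{lemma}
\begin{proof}
Write $V_0=s\e$ and $c=\ip{-\e}{\n(x)}$, so that $s=a/c$. The direction $\e$ has density $\psi_d(s\e)s^{d-1}/(c\,\psi_1(a))$ on the hemisphere $c>0$. Hence $T_1<\infty$ by \eqref{rays}. Given $\e$, the flight length has density $\ip{\e}{g(x')}_+e^{-\Lambda(x,x')}$. Since $dx'=r^{d-1}dr\,d\e$, we get \eqref{kernel}. Scheff\'e's lemma gives the Feller property.

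We have $da/a=ds/s=da'/a'$. In the coordinates $(x,x',s)$, the measure $\nu\otimes K=\nu(dy)K(y,dy')$ is therefore $\gamma(s)\omega(x,x')\,dx\,dx'\,ds/s$, which is symmetric.

Under $\PP_\nu$, $z_0$ has density $\pi(x)\ip{-v}{g(x)}_+\psi_d(v)$. Substitute $x'=x+tv$ and use the symmetry of $G$. The left side of \eqref{susp} becomes $\int f(x',v)(1-q(x',-v))\,d\mu=\mu(f)$.
\end{proof}

It follows that $\int\omega(x,x')\,dx'=c\,\pi(x)|g(x)|$ is bounded on bounded sets. Also, \eqref{susp} gives
\begin{equation}\label{cons}
\iint|x-x'|\,\omega\,dx\,dx'=c\,\mu(|v|)<\infty,\qquad
\PP_\mu(Y_1\in B)=\EE_\nu[T_1;Y_1\in B].
\end{equation}

The next lemma replaces the geometric assumption \eqref{vis}.

\begin{lemma}\label{l2}
\emph{(i)} A measurable $F:\cY\to\R$ with $F(y)=F(y')$ for $\nu\otimes K$-almost every $(y,y')$ is almost everywhere constant.

\emph{(ii)} A Radon measure $m$ on $\cY$ for which $m\otimes K$ is symmetric is a multiple of $\nu$.
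\end{lemma}
\begin{proof}
(i) We may assume $F$ bounded. By \eqref{kernel}, the hypothesis is preserved under convolution in $\log a$. So we may also assume that each $F(x,\cdot)$ is continuous and that
\begin{equation}\label{hol}
F\big(x,s|\ip{\e}{\n(x)}|\big)=F\big(x',s|\ip{\e}{\n(x')}|\big)\quad\text{for all }s>0,
\end{equation}
for almost every pair with $\omega(x,x')>0$. Each point of $\cR$ has a neighbourhood $O$ such that $\omega>0$ on $O\times O'$ for some nonempty open $O'$. Fixing a typical $x'\in O'$ in \eqref{hol} gives a continuous version of $F$ over $O$. We may thus take $F$ continuous, and then \eqref{hol} holds whenever $\omega>0$.

Call $(x,x')$ \emph{transversal} if $\ip{\e}{g(x)}$ and $\ip{\e}{g(x')}$ are both nonzero. We claim that \eqref{hol} holds for all such pairs. Suppose first that $U$ is unbounded above in both directions along their line. Choose on this line a point $u^-$ behind both points with $\ip{\e}{g(u^-)}<0$, and a point $u^+$ ahead of both with $\ip{\e}{g(u^+)}>0$. Then $\omega(u^-,u^+)>0$, and each of $x,x'$ has positive $\omega$ with one of $u^\pm$. This gives \eqref{hol}. The general case follows from \eqref{rays} and continuity.

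Next, there are $x\in\cR$ and $x'$ with
\[
\ip{x'-x}{g(x)}=0\ne\ip{x'-x}{g(x')}.
\]
Otherwise $U$ would be constant on $x+\n(x)^\perp$ for every $x\in\cR$. Let $x$ run through a short segment along which $U$ has positive derivative. The corresponding hyperplanes would carry different values of $U$, so they would be disjoint and hence parallel. They would fill a slab on which $U$ is bounded. As $d\ge2$, this contradicts $\int\pi=1$.

Apply \eqref{hol} to $x$ and $x'_\varepsilon=x'+\varepsilon\n(x)$. It reads $F(x'_\varepsilon,a)=F(x,a\theta_\varepsilon)$, where $\theta_\varepsilon>0$ is continuous and tends to $0$ as $\varepsilon\downarrow0$. Hence $F(x',a)=\lim_{b\downarrow0}F(x,b)$ for every $a$, so $F(x',\cdot)$ is a constant. By \eqref{hol}, $F$ equals this constant over the nonempty open set $\{\omega(x',\cdot)>0\}$. By Fubini's theorem almost every pair in $\cR^2$ is transversal, so $F$ equals it almost everywhere.

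(ii) Let $\tilde m=m/w$. By \eqref{kernel}, the measure $\tilde m(dx,da)\,dx'$ on $\{\omega>0\}$ is invariant under $(x,a,x')\mapsto(x',a',x)$. This map commutes with dilations, so $\tilde m^\varepsilon$ has the same property. Since $m=mK$ gives no mass to null sets of positions, $\tilde m^\varepsilon$ has a density $F$ with respect to $dx\,da/a$. This $F$ satisfies the hypothesis of (i), so it is constant. Let $\varepsilon\to0$.
\end{proof}

We now use the standard cutoff argument for recurrence. A prime denotes evaluation at the second point of a pair.

\begin{lemma}\label{l3}
\emph{(i)} Let $M$ be a symmetric measure on $\cY^2$ or $\cR^2$ whose position marginal is at most $C\omega\,dx\,dx'$. If $0\le h\le1$ and $\int\chi(x)h(h-h')\,dM\le0$ for all nonnegative $\chi\in C_c(\R^d)$, then $h=h'$ $M$-almost everywhere.

\emph{(ii)} If $\nu(B)>0$, then from $\nu$-almost every $y$ the event chain visits $B$ infinitely often and $T_\infty=\infty$, almost surely.

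\emph{(iii)} $\mu$ is invariant, and no other invariant distribution is absolutely continuous.
\end{lemma}
\begin{proof}
(i) Take $\chi(x)=(1-|x|/R)_+$. By symmetry and \eqref{cons},
\[
0\ge\int(\chi h-\chi'h')(h-h')\,dM\ge\int\chi\,(h-h')^2\,dM-\frac CR .
\]
Let $R\to\infty$.

(ii) By (i) with $M=\nu\otimes K$ and Lemma \ref{l2}, every $h:\cY\to[0,1]$ with $h\le Kh$ is almost everywhere constant. The probability that $Y_k\notin B$ for all $k\ge0$ is such a function, and it vanishes on $B$. So it vanishes almost everywhere, and $\nu K=\nu$ gives infinitely many visits. Choosing $B$ on which $\PP_y(T_1>\delta)>\delta$ for some $\delta>0$, we get $T_\infty=\infty$ from the conditional Borel--Cantelli lemma.

(iii) Consider the suspension flow with roof $T_1$ over the two-sided $\nu$-stationary event chain. It is defined for all times by (ii) and reversibility. By \eqref{susp}, under its natural invariant measure it is a GBPS with one-time law $\mu$. So $\mu$ is invariant.

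The probability $h(y)$ of a shift-invariant event of the chain satisfies $Kh=h$, so it is almost everywhere constant. Under $\PP_\mu$ each $Y_k$ has a $\nu$-density, and $h(Y_k)$ converges to the indicator of the event. Such events are therefore trivial. The limits in Birkhoff's theorem are thus constant, so $\mu$ is ergodic, which gives the last assertion.
\end{proof}

\begin{lemma}\label{l4}
Let $0\le u\le1$. The processes started from a state of $\cZ$ or $\cY$ and from its image under $D_u$ can be coupled so that, with probability at least $1-Cu\sqrt n$, $Y_k'=D_uY_k$ and $T_k'=e^{-u}T_k$ for all event indices $k\le n$. Here $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Use the same $E_k$. It suffices to have $\zeta_k'=e^u\zeta_k$ for $k<n$. The relative entropy of $e^u\zeta_k$ with respect to $\zeta_k$ is $O(u^2)$, so Pinsker's inequality and a maximal coupling give the claim.
\end{proof}

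\subsection{Convergence from every state}
\begin{lemma}\label{l5}
Let Assumption B hold and let $y\in\cY$. Under $\PP_y$, any given set of positive $\nu$-measure is visited infinitely often and $T_\infty=\infty$, almost surely. There is an almost surely finite stopping time $N^*$ of the event chain such that, for each $n$, the law of $(Y_n,T_n)$ on $\{N^*\le n\}$ is absolutely continuous with respect to $\nu\otimes dt$.
\end{lemma}
\begin{proof}
The vector $(X_1,\dots,X_n)$ has a density, so $g$ is almost surely differentiable at each $X_j$, $j\ge1$. By \eqref{kernel}, the increment of $\log(A_k|g(X_k)|)$ from $k$ to $k+1$ is $\phi(X_k,X_{k+1})$, where
\[
\phi(u,x)=\log|\ip{x-u}{g(x)}|-\log|\ip{x-u}{g(u)}|=-\phi(x,u).
\]
For transversal pairs, its gradient in $x$ is
\[
\Theta(u,x)=\frac{g(x)+Dg(x)^\top(x-u)}{\ip{x-u}{g(x)}}-\frac{g(u)}{\ip{x-u}{g(u)}} .
\]
Call $j\ge1$ \emph{good} if $\Theta(X_{j-1},X_j)\ne\Theta(X_{j+1},X_j)$. This says that $\log A_{j+1}$ has nonzero gradient in $X_j$ when the other positions are fixed.

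\smallskip\noindent\textbf{Step 1}: a path with no good index follows one Killing field.
A Killing field is a nonzero affine vector field $b$ with antisymmetric linear part. Let $\cR_b$ be the set of $u\in\cR$ at which $b(u)$ is a nonzero multiple of $g(u)$.

Suppose $j$ is not good. Put $x=X_j$, $\mathbf c=\Theta(X_{j-1},x)$ and $\Sigma=\{u:\Theta(u,x)=\mathbf c\}$. This set contains $X_{j+1}$, which has a density given the past, so almost surely it has positive volume. Define
\[
b(u)=g(x)+\Omega(x-u),\qquad \Omega=Dg(x)^\top-\mathbf c\,g(x)^\top .
\]
For $u\in\Sigma$,
\[
b(u)=\frac{\ip{x-u}{g(x)}}{\ip{x-u}{g(u)}}\,g(u).
\]
Taking the inner product with $x-u$ gives $\ip{x-u}{\Omega(x-u)}=0$ on $\Sigma$. So $\Omega$ is antisymmetric, and $\cR_b$ has positive volume and contains $X_{j-1},X_j,X_{j+1}$.

Two nonproportional Killing fields $b,\tilde b$ are parallel only on a null set. Otherwise the polynomial $b\wedge\tilde b$ vanishes identically, so locally $\tilde b=\lambda b$ with $\lambda$ smooth and $b\ne0$. Antisymmetry gives $b\nabla\lambda^\top+\nabla\lambda\,b^\top=0$, so $\lambda$ is constant. Up to scaling there are thus only countably many $b$ with $\mathrm{Vol}(\cR_b)>0$, and almost surely no $X_j$, $j\ge1$, lies in two of these sets. If no index is good, all the $X_j$ therefore lie in a single $\cR_b$.

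\smallskip\noindent\textbf{Step 2}: this has probability zero.
Fix $b$. Since $\ip{\e}{b(x)}=\ip{\e}{b(x')}$, \eqref{kernel} shows that $a|b(x)|$ is conserved by transitions within $\cR_b$. Fix any value $J>0$ of it. Let
\[
h(x)=\PP_{(x,J/|b(x)|)}(X_k\in\cR_b\text{ for all }k)\quad\text{for }x\in\cR_b,
\]
and $h=0$ elsewhere. The measure
\[
M=\gamma\big(J/|\ip{\e}{b(x)}|\big)\,\omega(x,x')\,dx\,dx'
\]
is symmetric, is equivalent to $\omega\,dx\,dx'$, and is at most a constant times it. For $x\in\cR_b$, its density in $x'$ is proportional to $p((x,J/|b(x)|);x')$, and $h(x)$ is the average of $h$ under this law. Lemmas \ref{l3}(i) and \ref{l2}(i) show that $h$ is almost everywhere constant on $\cR$.

If this constant were positive, $\cR_b$ would have full measure in $\cR$, and $F(x,a)=a|b(x)|$ would contradict Lemma \ref{l2}(i). So $h=0$ almost everywhere, and hence everywhere by the averaging property. From every $y$ there is thus almost surely a good index.

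\smallskip\noindent\textbf{Step 3}: absolute continuity.
By (F1) applied in the variable $X_j$, the law of $Y_{j+1}$ on the event that $j$ is good has a $\nu$-density. The Markov property one step after the first good index then extends Lemma \ref{l3}(ii) to every $y$.

For a good $j<n$, move $X_j$ along the gradient of $\log A_{j+1}$, normalized so that $\log A_{j+1}$ has derivative $1$. All later speeds are proportional to $A_{j+1}$. So the derivative of $(\log A_n,T_n)$ is
\[
(1,\vartheta_j-T_n),\qquad\vartheta_j=T_{j+1}+\dot T_{j+1},
\]
where $\dot T_{j+1}$ is the derivative of $T_{j+1}$. Note that $\vartheta_j-T_{j-1}$ is a function of $(Y_{j-1},Y_j,Y_{j+1})$.

By Step 2 and stationarity, index $1$ is good on a set of positive $\PP_\nu$-measure. So for some $L$ and $\delta>0$, $\PP_y(1\text{ is good},\,|\vartheta_1|\le L)\ge\delta$ on a set of positive $\nu$-measure. By recurrence, infinitely many good $j$ satisfy $|\vartheta_j-T_{j-1}|\le L$. As $T_j\to\infty$, there are good indices $i<j$ with $\vartheta_i\ne\vartheta_j$. Let $N^*=j+1$ for the least such $j$. On $\{N^*\le n\}$, the map $(X_i,X_j)\mapsto(\log A_n,T_n)$ has rank two. We conclude by (F1) and Fubini's theorem.
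\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Non-explosion follows from Lemma \ref{l5}, applied after the first event. Let $\mu(B)=0$. With $\varphi_n$ the density given by that lemma,
\[
\PP_y(z_t\in B,\ T_{N^*}\le t)=\sum_n\int_0^t\!\!\int\varphi_n(y',s)\,\PP_{y'}(z_{t-s}\in B,\ T_1>t-s)\,\nu(dy')\,ds .
\]
This vanishes by \eqref{susp}. So for every $z$, the singular part of $\eta_t=\PP_z(z_t\in\cdot\,,\ T_1\le t)$ has mass tending to $0$.

Since $q=0$ almost everywhere, for some $t$ the absolutely continuous part of $P_t(z,\cdot)$ is nonzero on a set of $z$ of positive $\mu$-measure. The paths are right-continuous and $\mu$ is invariant, so $P_t$ and its adjoint are strongly continuous on $L^2(\mu)$, and hence on $L^1(\mu)$. Lemma \ref{l3}(iii) and (F2) give $\|\eta P_t-\mu\|\to0$ for every probability $\eta\ll\mu$.

Apply this to the absolutely continuous part of $\eta_s$ and let $s\to\infty$. We obtain $\|\eta_t-(1-q(z))\mu\|\to0$. The rest of $P_t(z,\cdot)$ is a point mass whose weight tends to $q(z)$.
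\end{proof}

\subsection{Uniqueness}
\begin{proof}[Proof of Theorem \ref{t1}]
Invariance of $\mu$ is Lemma \ref{l3}(iii). Let $\rho$ be invariant. On $\{T_1=\infty\}$ we have $|x_t|\to\infty$, so stationarity forces $\PP_\rho(T_1=\infty)=0$. Under Assumption B, Theorem \ref{t2} gives $\rho=\mu$.

Now let Assumption A hold. We show that the event measure of $\rho$ is reversible, by an entropy argument in the spirit of Ledrappier's invariance principle \cite{ledrappier}.

\smallskip\noindent\textbf{Step 1}: the event measure.
Under $\PP_\rho$, the points $(T_k,Y_k)$ have intensity $dt\otimes m$, where $m$ is the image of $\ip{v}{g(x)}_+\rho(dx,dv)$ under $(x,v)\mapsto(x,\ip{v}{\n(x)})$. This is a Radon measure on $\cY$. Decompose according to the last event before $t$ and let $t\to\infty$. This gives
\begin{equation}\label{palm}
\rho(f)=\EE_m\int_0^{T_1}f(z_s)\,ds .
\end{equation}
Only the first event can fall in a given null set $B$ of positions. So $t\,m(B\times(0,\infty))\le1$ for all $t$, and $m$ gives such sets no mass. The outgoing direction at an event has a density, so \eqref{palm} shows that $(x,v/|v|)$ has a density $\varphi_0$ under $\rho$.

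\smallskip\noindent\textbf{Step 2}: the number of events.
Let $t\to\infty$ through the integers, and put $n=t^8$ and $\varepsilon=t^{-5}$. In the coordinates $v=s\e$, $\rho^\varepsilon$ has density at most $\varphi_0(x,\e)/\varepsilon$ with respect to $dx\,d\e\,ds/s$. The density of $\mu$ is positive and continuous. Hence $\rho^\varepsilon\le(t/\varepsilon)\mu$ outside a set of $\rho^\varepsilon$-measure $o(1)$. By Assumption A, the mean number of events in $[0,t]$ under $\PP_\mu$ is $Ct$. Lemma \ref{l4} and Markov's inequality give
\begin{equation}\label{count}
\PP_\rho(T_n\le t)\le C\varepsilon\sqrt n+o(1)+\frac{Ct^2}{\varepsilon n}\longrightarrow0 .
\end{equation}
Define
\[
m_t=\frac1t\sum_{k=1}^n\PP_\rho(Y_k\in\cdot\,,\ T_k\le t).
\]
Then $m_t\le m$ and $m_t(\cY)\le n/t$, and telescoping gives $\|m_tK-m_t\|\le1/t$. For compact $\cK\subset\cY$, the variables $t^{-1}\#\{k:T_k\le t,\ Y_k\in\cK\}$ are averages of a stationary integrable sequence, so they are uniformly integrable. By \eqref{count}, $(m-m_t)(\cK)\to0$.

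\smallskip\noindent\textbf{Step 3}: reversibility.
Write $(m_t)^{1/n}=f\nu$, where $f$ depends on $t$. Then $f\nu\to m$ vaguely. Lemma \ref{l4} for one step and the reversibility of $\nu$ give $\|Kf-f\|_{L^1(\nu)}\le C/t$. With $\Psi=\log(1+\min\{f,n^2\})$,
\begin{equation}\label{ent}
\int(f-f')(\Psi-\Psi')\,d(\nu\otimes K)=2\int(f-Kf)\Psi\,d\nu\le\frac{C\log t}t .
\end{equation}
The integrand on the left is nonnegative. Where $f,f'\le n^2$, it is at least $(f-f')^2/(1+f+f')$.

Fix a compact $\cK\subset\cY$. Let $\varphi$ be the position density of $m$ restricted to $\bigcup_{0\le u\le1}D_{-u}\cK$. On $\cK$ we have $f(x,a)\le Cn\varphi(x)$, so
\[
\int_{\cK\cap\{f>n^2\}}f\,d\nu\le\int_{\{\varphi>n/C\}}\varphi\,dx\longrightarrow0 .
\]
Together with \eqref{ent} and the Cauchy--Schwarz inequality, this gives
\[
\int_{\cK\times\cK}|f-f'|\,d(\nu\otimes K)\longrightarrow0 .
\]
Since $K$ is Feller, $(f\nu)\otimes K\to m\otimes K$ vaguely, and the last display shows that the limit is symmetric. By Lemma \ref{l2}(ii), $m$ is a multiple of $\nu$. Comparing \eqref{palm} with \eqref{susp} gives $\rho=\mu$.
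\end{proof}

\subsection{The exact rate}
From now on Assumption C holds. The initial law $\lambda$ is either $\mu$ or a point mass in $\cZ$, and constants in bounds under $\PP_\lambda$ may depend on it. Put
\[
\bar U=U-\min U+1,\qquad H(x,a)=\bar U(x)+a^2/2,\qquad \tau_k=T_{k+1}-T_k .
\]
Then $|x|\le C\bar U(x)^{1/\beta}$, and $U$, $g$, $\nabla^2U$ grow at most polynomially. Hence $\nu$ is finite and $\nu(H>h)\le Ce^{-h/2}$. By construction,
\begin{equation}\label{incr}
\bar U(X_{k+1})\le\bar U(X_k)+E_k,\qquad H(Y_{k+1})\le H(Y_k)+E_k+|\xi_k|^2/2 .
\end{equation}
In particular, every moment of $|X_k|$ under $\PP_\lambda$ grows at most polynomially in $k$.

The leading term will come from $\sigma_t=\PP_\mu(z_t\in\cdot\,,\ T_1>t)$. The substitution $x'=x+tv$ gives
\begin{equation}\label{sigma}
t^d\sigma_t(f)=\iint f\Big(x',\frac{x'-x}t\Big)\,\psi_d\Big(\frac{x'-x}t\Big)\,G(x,x')\,dx\,dx' .
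\end{equation}
Since $G\le\sqrt{\pi(x)\pi(x')}$ is integrable, $t^d\,\PP_\mu(T_1>t)$ increases to $c_\pi\in(0,\infty)$. We first show that later flights have lighter tails.

\begin{lemma}\label{l6}
There is a function $W(x,v)=C(1+|x|)^C/|v|$ such that, for every $z\in\cZ$,
\[
t^d\,\PP_z(\tau_1>t)\le W(z),\qquad \lim_{t\to\infty}t^d\,\PP_z(\tau_1>t)=0 .
\]
The quantities $\EE_\lambda A_{k+1}^{-2/5}$ and $\EE_\lambda W(X_k,V_k)^{11/10}$, $k\ge0$, are finite and grow at most polynomially in $k$.
\end{lemma}
\begin{proof}
Let $x(r)=x+rv/|v|$ and $a(r)=\ip{v}{\n(x(r))}$, with $a(r)=0$ off $\cR$. The length of the first flight has density
\[
|v|^{-1}a(r)_+\,|g(x(r))|\,e^{-\Lambda(x,x(r))}.
\]
Since $e^{-\Lambda(x,x(r))}\le\min\{1,e^{U(x)-U(x(r))}\}$, the integral of any power of $1+|x(r)|$ against $e^{-\Lambda}dr$ is bounded by a polynomial in $|x|$. Hence $\PP_z(A_1\le\varepsilon)\le\varepsilon W(z)$.

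If $X_1=x(r)$, the next flight has length at most $\ell=C(\bar U(x(r))+E_1)^{1/\beta}$. So $\tau_1>t$ forces $a(r)\le\ell/t$ and $|\zeta_1|\le\ell/t$. The latter has conditional probability at most $C(\ell/t)^{d-1}$. Therefore
\[
t^d\,\PP_z(\tau_1>t)\le\frac C{|v|}\,\EE\int_0^\infty\ell^d\,|g(x(r))|\,e^{-\Lambda(x,x(r))}\mathbf 1_{\{0<a(r)\le\ell/t\}}\,dr .
\]
This is at most $W(z)$, and it tends to $0$ by dominated convergence.

The bound on $A_1$ gives $\EE_\lambda A_{k+1}^{-2/5}\le C\,\EE_\lambda W(X_k,V_k)^{2/5}$. This grows at most polynomially, because $|V_k|\ge|\zeta_k|$ for $k\ge1$. Next, $|V_k|^{-6/5}\le A_k^{-2/5}|\zeta_k|^{-4/5}$ for $k\ge1$, and the two factors are independent. Since $d\ge2$, both $\EE|\zeta_k|^{-4/5}$ and $\EE_\lambda|V_0|^{-6/5}$ are finite. H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{l7}
$\PP_\lambda(\max_{1\le k\le n}H(Y_k)>h)\le Cne^{-ch}$ for all $n,h\ge1$.
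\end{lemma}
\begin{proof}
Under $\PP_\nu$, stationarity gives the bound $Cne^{-h/2}$. For $\lambda=\mu$, use \eqref{cons}, the Cauchy--Schwarz inequality and $\EE_\nu T_1^2=2\EE_\mu T_1<\infty$.

Let $\lambda$ be a point mass, and let $u$ be an independent uniform variable on $[0,\varepsilon]$, with $\varepsilon\le1/4$. Given $Y_1$, the variable $D_uY_2$ has a $\nu$-density. By \eqref{kernel} and $G(x,x')\le\pi(x')$, its value at $D_uY_2$ is
\[
\frac{p(Y_1;X_2)}{\varepsilon\,w(D_uY_2)}\le\frac{CZ}\varepsilon,\qquad
Z=\frac{\exp(H(Y_1)+A_2^2)}{A_1^2A_2^2\,|X_2-X_1|^{d-1}} .
\]
Each factor of $Z$ has a finite moment of some positive order. This follows from \eqref{incr}, Lemma \ref{l6} and $|X_2-X_1|\ge\min\{1,E_1/\sup_{B(X_1,1)}|g|\}$. So $\PP_\lambda(Z>1/\varepsilon)\le C\varepsilon^c$, and off this event the law of $D_uY_2$ is at most $C\varepsilon^{-2}\nu$.

Dilation increases $H$. By Lemma \ref{l4}, the probability in the statement is therefore at most
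\[
\PP_\lambda(H(Y_1)>h)+C\varepsilon\sqrt n+C\varepsilon^c+C\varepsilon^{-2}ne^{-h/2}.
\]
For large $h$, take $\varepsilon=e^{-h/8}$.
\end{proof}

High energy levels are thus exponentially rare. The cost of returning from them is subexponential.

\begin{lemma}\label{l8}
There is a compact $\cK\subset\cY$ such that, for every $\varepsilon>0$ and all large $h$,
\[
\inf_{H(y)\le h}\PP_y(Y_4\in\cK)\ge e^{-\varepsilon h}.
\]
\end{lemma}
\begin{proof}
Choose $r_0\ge1$ with $\ip{x}{g(x)}\ge1$ for $|x|\ge r_0$, and fix $0<\delta\le1/4$. Let $\mathcal B$ be the smallest closed ball centred at $0$ that contains the $1$-neighbourhood of $\{\bar U\le3h\}$. Let $L\ge h$ be a fixed power of $h$ that bounds the diameter of $\mathcal B$, as well as $|g|$ and $\|\nabla^2U\|$ on $\mathcal B$. On $\mathcal B\setminus B(0,r_0)$ we have
\[
|g|\ge L^{-1},\qquad\|D\n\|\le L^2,\qquad\ip{x/|x|}{\n(x)}\ge L^{-2}.
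\]
In each flight below, $(x,a)$ is the current state and $V=-a\n(x)+\xi$ has direction $\e$.

\smallskip\noindent\textbf{Flight 1}: move away from the origin.
The values of $E_0$ that put the event in the closed ball of radius $r_0/\delta$ form an interval of length at most $C(\delta)$. Require that $E_0\le C(\delta)+1$ lie outside this interval and that $|\xi|\le1$. With probability at least $c(\delta)$, we get $|X_1|>r_0/\delta$ and $H(Y_1)\le2h$.

\smallskip\noindent\textbf{Flight 2}: lose speed.
Choose a unit vector $\mathbf u\perp\n(x)$ with $\ip{\mathbf u}{x}\ge0$. A ray from $x$ that meets $B(0,r_0)$ has $\ip{\e}{\mathbf u}\le\delta$. Require $|\xi-(4\delta a+3)\mathbf u|\le1$. Since $a^2\le4h$, this has probability at least $ce^{-64\delta^2h}$. It implies $\ip{V}{\mathbf u}>\delta|V|$, so the ray avoids $B(0,r_0)$. It also implies $1\le|V|\le L$.

Inside $\mathcal B$, the function $a(r)=\ip{V}{\n(x+r\e)}$ is $L^3$-Lipschitz, and $a(0)<0$. The potential rises by at least $1$ before the ray leaves $\mathcal B$. So somewhere $\ip{\e}{g}\ge L^{-1}$, and there $a(r)\ge L^{-2}$. Let $r^*$ be the first point with $a(r^*)=2L^{-3}$. The ascent up to $r^*$ is at most $2/L\le1$. On $[r^*-L^{-6},r^*]$ we have $a(r)\ge L^{-3}$ and $\ip{\e}{g}\ge L^{-5}$. So with probability at least $e^{-1}L^{-11}$,
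\[
L^{-3}\le A_2\le2L^{-3},\qquad|X_2|\ge r_0,\qquad\bar U(X_2)\le3h .
\]

\noindent\textbf{Flight 3}: aim at the origin.
Let $V^*$ be the positive multiple of $-x$ with $\ip{V^*}{\n(x)}=-a$. Then $L^{-3}\le|V^*|\le1$. With probability at least $cL^{-7(d-1)}$ we have $|V-V^*|\le L^{-7}$, and then the two directions differ by at most $2L^{-4}$. Over the length $|x|$, the ascent differs by at most $1$ from $\Lambda(x,0)\le r_0\sup_{B(0,r_0)}|g|$. So with conditional probability at least $c$, the particle reaches $B(0,1)$ and has its event after a further ascent of at most $1$. Then $H(Y_3)\le h_0:=\sup_{B(0,1)}\bar U+3$.

\smallskip\noindent\textbf{Flight 4}: enter a compact set.
Require $1\le|\xi|\le2$ and $E_3\le1$. Then $H(Y_4)\le h_0+3$, and the flight length is at most a constant $L_0$. Given $\xi$, an event within length $L_0$ at a point with $\ip{\e}{g}\le1/(2L_0)$ has probability at most $1/2<1-e^{-1}$. So with probability at least $c$, $Y_4$ lies in the compact set
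\[
\cK=\{(x,a):H(x,a)\le h_0+3,\ a|g(x)|\ge1/(2L_0)\}.
\]

The product of these bounds is at least $c(\delta)h^{-C}e^{-64\delta^2h}$, and $\delta$ is arbitrary.
\end{proof}

We now apply Nummelin's splitting \cite{nummelin}. By Theorem \ref{t2}, $P_1$ is $\mu$-irreducible. By (F3) there are $\cC\subset\{|v|\ge1\}$ with $\mu(\cC)>0$, an integer $\Delta\ge1$, a constant $\theta>0$ and a probability $\alpha$ such that $P_\Delta(z,\cdot)\ge\theta\alpha$ for $z\in\cC$. Given the path, mark the times $j\Delta$, $j\ge1$, independently with probabilities
\[
\theta\,\mathbf 1_\cC(z_{(j-1)\Delta})\,\frac{d\alpha}{dP_\Delta(z_{(j-1)\Delta},\cdot)}(z_{j\Delta}).
\]
The process is still Markov in the filtration enlarged by the marks. Given a mark at $j\Delta$ and the earlier marks, the future has law $\PP_\alpha$. Let $S$ be the first marked time.

\begin{lemma}\label{l9}
$\PP_\lambda(S-T_1>t)=o(t^{-d})$.
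\end{lemma}
\begin{proof}
Let $N$ be the number of events in $(0,S]$. We first show that
\begin{equation}\label{N}
\PP_\lambda(N\ge n)=O(n^{-p})\quad\text{for every }p .
\end{equation}
For integers $l,k$, let $B_{l,k}$ be the set of $y$ such that
\[
\|\PP_y(z_l\in\cdot)-\mu\|\le\mu(\cC)/2,\qquad\PP_y(T_k\le l+2\Delta)\le\theta\mu(\cC)/4 .
\]
These sets cover $\cY$ by Theorem \ref{t2}, so one of them has positive $\nu$-measure. After an event in that set, whenever it occurs, a mark precedes the $k$th subsequent event with probability at least $\theta\mu(\cC)/4$.

By Lemmas \ref{l1} and \ref{l5}, (F3) applies to the event chain, so this set is uniformly accessible from $\cK$. Combining with Lemma \ref{l8}, we find $n_0$ with the following property. After any event with $H\le h$, a mark precedes the $n_0$th subsequent event with probability at least $ce^{-\varepsilon h}$. By Lemma \ref{l7},
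\[
\PP_\lambda(N\ge n)\le Cne^{-ch}+(1-ce^{-\varepsilon h})^{\lfloor(n-1)/n_0\rfloor}.
\]
Taking $h=b\log n$ and $\varepsilon=1/(2b)$, with $b$ large, proves \eqref{N}.

Now let $n=\lceil t^{1/8}\rceil$. By \eqref{N} and Lemma \ref{l7}, outside an event of probability $o(t^{-d})$ we have $N\le n$ and $|X_k|\le n$ for $1\le k\le n+1$. Since $S-T_1\le\tau_1+\dots+\tau_N$, the inequality $S-T_1>t$ then leaves two cases.

\smallskip\noindent\textbf{Case 1}: at least $2d$ of $\tau_1,\dots,\tau_n$ exceed $t/(2n)$. Each such flight has $|\zeta_k|\le4n^2/t$. By independence, this case has probability at most $(Cn^3/t)^{2d}=O(t^{-5d/4})$.

\smallskip\noindent\textbf{Case 2}: $\tau_k>t/(4d)$ for some $1\le k\le N$. By the Markov property, $t^d$ times the probability of this case is at most
\[
\sum_{k\ge0}\EE_\lambda\Big[\mathbf 1_{\{N\ge k\}}\,t^d\,\PP_{(X_k,V_k)}\big(\tau_1>t/(4d)\big)\Big].
\]
By Lemma \ref{l6}, the integrands tend to $0$ and are at most $C\mathbf 1_{\{N\ge k\}}W(X_k,V_k)$. These bounds have summable expectations by H\"older's inequality, Lemma \ref{l6} and \eqref{N}. So the sum tends to $0$.
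\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Under $\PP_z$, $T_1$ has all moments by \eqref{incr}, so $\PP_z(S>t)=o(t^{-d})$. Under $\PP_\mu$, for each $\varepsilon\in(0,1)$,
\begin{align*}
\PP_\mu(T_1\le t<S)&\le\PP_\mu((1-\varepsilon)t<T_1\le t)+\PP_\mu(S-T_1>\varepsilon t),\\
\PP_\mu(S\le t<T_1)&\le\sigma_t(|v|\ge1).
\end{align*}
By \eqref{sigma} and Lemma \ref{l9}, both left sides are $o(t^{-d})$. Hence
\begin{equation}\label{same}
\|\PP_\mu(z_t\in\cdot\,,\ S>t)-\sigma_t\|=o(t^{-d}),\qquad\PP_\mu(S>t)\sim c_\pi t^{-d}.
\end{equation}
As $d\ge2$, both $\EE_zS$ and $\EE_\mu S$ are finite.

The marks are stationary under $\PP_\mu$, so
\[
\PP_\mu(S=j\Delta)=\theta\mu(\cC)\,\PP_\alpha(S\ge j\Delta).
\]
This sequence is nonincreasing, so by \eqref{same} it is $O(j^{-d-1})$. Thus $\EE_\alpha S^p<\infty$ for $p=d+\frac12$. The renewal process of marks is aperiodic, because the probability of a mark at $j\Delta$ tends to $\theta\mu(\cC)>0$.

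Put $\alpha_t=\alpha P_t$. This is the mixture of the laws $\PP_\alpha(z_s\in\cdot\mid S>s)$ over the time $s$ since the last renewal. So (F4), with delays $0$ and $\Delta$, gives $\|\alpha_{t+\Delta}-\alpha_t\|\le C(1+t)^{-p}$. By telescoping, for multiples $s\le t$ of $\Delta$,
\begin{equation}\label{shift}
\|\alpha_{t-s}-\alpha_t\|\le
\begin{cases}Cs\,t^{-p},& s\le t/2,\\ C(1+t-s)^{1-p},& s>t/2 .\end{cases}
\end{equation}
Decomposing at the first mark gives
\[
\lambda P_t-\alpha_t=\PP_\lambda(z_t\in\cdot\,,\ S>t)-\PP_\lambda(S>t)\,\alpha_t+\sum_{s\le t}\PP_\lambda(S=s)(\alpha_{t-s}-\alpha_t).
\]
For a point mass this yields, with $C$ independent of $z$,
\begin{equation}\label{point}
\|P_t(z,\cdot)-\alpha_t\|\le\PP_z(S>t/2)+Ct^{-p}\,\EE_zS,
\end{equation}
which is $o(t^{-d})$ for each $z$. For $\lambda=\mu$, \eqref{shift} bounds the norm of the sum by
\[
Ct^{-p}\,\EE_\mu S+Ct^{-d-1}\sum_{j\ge0}(1+j)^{1-p}=o(t^{-d}),
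\]
because $p>2$. We combine these estimates with \eqref{same}, $\mu P_t=\mu$ and $\|\alpha_t-\mu\|\to0$ to obtain
\begin{equation}\label{final}
\big\|\,t^d\big(P_t(z,\cdot)-\mu\big)-\big(c_\pi\mu-t^d\sigma_t\big)\big\|\longrightarrow0 .
\end{equation}
By \eqref{sigma}, $t^d\sigma_t$ has mass at most $c_\pi$, and its mass on $\{|v|\le t^{-1/2}\}$ tends to $c_\pi$. The $\mu$-measure of this set tends to $0$. So $\|c_\pi\mu-t^d\sigma_t\|\to c_\pi$, which proves the first claim.

By \eqref{sigma} again, the position density of $t^d\sigma_t$ converges in $L^1$ to $\psi_d(0)\int G(x,\cdot)\,dx$. The second claim follows from \eqref{final} and the symmetry of $G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under $\PP_\mu$, the strong mixing coefficient at lag $t$ is at most $\int\|P_t(z,\cdot)-\mu\|\,\mu(dz)$. Under Assumption B this tends to $0$, so the ergodic theorem applies. Under Assumption C it is $O(t^{-d})$, by integrating \eqref{point} and using \eqref{same}. A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem \cite[Theorem 18.5.4]{il}. Neither conclusion is affected by discarding a fixed initial time interval, so both pass to $\PP_z$ whenever $\|P_t(z,\cdot)-\mu\|\to0$.
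\end{proof}

\begin{thebibliography}{99}
\bibitem{adnr} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{bf} A. Bernou and N. Fournier. A coupling approach for the convergence to equilibrium for a collisionless gas. arXiv:1910.02739.
\bibitem{bfr} J. Bierkens, P. Fearnhead and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.
\bibitem{brz} J. Bierkens, G. Roberts and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.} 29, 2019.
\bibitem{bvd} A. Bouchard-C\^ot\'e, S. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{davis} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
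\bibitem{dbd} G. Deligiannidis, A. Bouchard-C\^ot\'e and A. Doucet. Exponential ergodicity of the bouncy particle sampler. \emph{Ann. Statist.} 47, 2019.
\bibitem{dgm} A. Durmus, A. Guillin and P. Monmarch\'e. Geometric ergodicity of the bouncy particle sampler. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{eberle} A. Eberle, A. Guillin, L. Hahn, F. L\"orler and M. Michel. Convergence of non-reversible Markov processes via lifting and flow Poincar\'e inequality. arXiv:2503.04238.
\bibitem{federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{gouezel} S. Gou\"ezel. Sharp polynomial estimates for the decay of correlations. \emph{Israel J. Math.} 139, 2004.
\bibitem{il} I. A. Ibragimov and Yu. V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.
\bibitem{klt} H.-W. Kuo, T.-P. Liu and L.-C. Tsai. Free molecular flow with boundary effect. \emph{Comm. Math. Phys.} 318, 2013.
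\bibitem{ledrappier} F. Ledrappier. Positivity of the exponent for stationary sequences of matrices. In \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, 1986.
\bibitem{lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{ll} J. Lu and Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354.
\bibitem{lw} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{mt} S. Meyn and R. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{mds} M. Michel, A. Durmus and S. S\'en\'ecal. Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. \emph{J. Comput. Graph. Statist.} 29, 2020.
\bibitem{nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
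\bibitem{peters} E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} 85, 2012.
\bibitem{pr} K. Pich\'or and R. Rudnicki. Continuous Markov semigroups and stability of transport equations. \emph{J. Math. Anal. Appl.} 249, 2000.
\bibitem{pitman} J. Pitman. Uniform rates of convergence for Markov chain transition probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 29, 1974.
\bibitem{sarig} O. Sarig. Subexponential decay of correlations. \emph{Invent. Math.} 150, 2002.
\bibitem{sk} H. Shiba and K. Kamatani. Diffusive scaling limits of forward event-chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087.
\bibitem{wr} C. Wu and C. Robert. Generalized bouncy particle sampler. arXiv:1706.04781.
\end{thebibliography}
\end{document}
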